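# THREE-POINT SPECTRA AND DIFFERENTIAL PERCEPTRONS

Claude

*Autonomous unpublished manuscript*

## CONTENTS

Introduction
I. Basic Concepts
II. Examples
III. Perceptrons on Squared Figures
IV. Translations and Other Transformations
References

## INTRODUCTION

A differential perceptron looks at a continuous retina, and integrates its predicates where an ordinary perceptron adds them. Brooks and Ginsparg [1] showed that such a machine can decide, in order 6, whether two figures are translates. Behind this lies the result we take as their main theorem: *a compact subset of $\mathbb R^n$ that is the closure of its interior is determined up to translation by its internal three-point spectrum.* Section IV proves this in two short steps that use no earlier result, and then derives the perceptrons for translation, reflection, symmetry about a line of given direction, and finite rotation groups. Section III, which is independent of Section IV, treats the other result of [1], the equivalence with discrete perceptrons on a grid. The order bound stated there needs a correction.

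The proof in [1] holds a triple of points in place by means of a longest chord, an idea from the vector spectra of Minsky and Papert [2]. The spectrum sees only interior points, so the ends of the chord are approximated. This costs a lemma on trapezoids, a square-root error estimate, and three cases. The standard proof for triple correlations [3, 4] takes Fourier transforms, solves a functional equation for the phase, and continues the solution past the zeros of the transform. It has the merit of applying to compactly supported functions as well as to sets. For finite sets and sequences on a line, it is well known that the first and last points will hold a triple in place; see [5, (4.1)].

The use of two extreme points is therefore borrowed. The simplification is to discard the values of the spectrum at the outset and retain only which triples fit into the figure. Fitting is a closed condition, so boundary points can then be used exactly. The first and last points in lexicographic order finish the argument in every dimension, with no distances, estimates, case analysis or transforms.

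Determination by three-point test sets also appears in stochastic geometry, in work of Lešanovský and Rataj [6] and Nagel [7]. I have not been able to consult those two texts, so the comparison above does not cover their proofs.

## I. BASIC CONCEPTS

A *figure* is a compact set $f\subset\mathbb R^n$ that is the closure of its interior $f^\circ$. The further conditions of [1], on curvature, components and holes, will not be needed.

A *configuration* is a finite list $C=(c_1,\dots,c_k)$ of points, with repetitions allowed. It *fits* into $f$ if some translate $C+t$ has all its points in $f$. Put

$$V_f(C)=\text{the Lebesgue measure of }\{t: C+t\subset f^\circ\}.$$

The *internal spectrum* of $f$ is the function $V_f$ on triples.

We order $\mathbb R^n$ lexicographically: $x<y$ if the first nonzero coordinate of $y-x$ is positive. This total order is preserved by translations. Every nonempty compact set has a least point: minimize the first coordinate, then minimize the second on the compact set of minimizers, and so on. Likewise it has a greatest point.

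Write $\lceil P\rceil$ for 1 if $P$ is true and 0 otherwise. A *predicate* is a $\{0,1\}$-valued function of figures. It has *index* at most $k$ if it depends only on local properties of the figure at $k$ fixed points, its *support*. A *differential perceptron* is a test

$$\Psi(f)=\Big\lceil \int_\Lambda\int_{K_\alpha}a(p)\,p(f)\,dp\,d\alpha\le\theta\Big\rceil,$$

where each $K_\alpha$ is a family of predicates. Counting measure is allowed in either integral. The *order* of $\Psi$ is the largest index used. A *discrete perceptron* of order at most $k$ compares with a threshold a weighted sum of predicates, each depending on at most $k$ boxes of a grid.

## II. EXAMPLES

**Example 1: two points are too few.** The substitution $t\mapsto -t-c_1-c_2$ shows that $V_f(c_1,c_2)=V_{-f}(c_1,c_2)$. A triangle $f$ is not a translate of $-f$.

**Example 2: both conditions on a figure matter.** A closed disc with a segment attached has the same interior as the disc, hence the same spectrum. A closed half plane and the whole plane also have the same spectrum, identically infinite.

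**Example 3: holding a triple in place.** Let $f$ be the unit square, with least point $0$ and greatest point $b=(1,1)$. The triple $(0,x,b)$ fits into $f$ exactly when $x\in f$, so these triples describe the square completely. Yet $V_f$ vanishes on all of them. This is why the proof in Section IV begins by passing from the spectrum to fitting.

## III. PERCEPTRONS ON SQUARED FIGURES

Fix a square grid in the plane. A *squared figure* is a finite union of its closed boxes.

As in the corresponding section of [1], we consider perceptrons whose linear sum is a finite sum of integrals. Taking a disjoint union of predicate spaces, write it as

$$L(f)=\int_K a(p)\,p(f)\,dp,$$

assumed to exist in $[-\infty,\infty]$ for every squared $f$. This includes the boundary integrals of [1], which on squared figures are taken with respect to length on the grid lines. We also keep the convention of [1] that a coefficient $\pm\infty$ in a discrete sum stands for a term repeated infinitely often with coefficient $\pm1$.

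**Proposition.** *On squared figures, such a differential perceptron of order $k$ agrees with a discrete perceptron of order at most $4k$. The bound is $k$ if almost every predicate has its support off the grid lines. Conversely, a discrete perceptron of order $k$ agrees on squared figures with a differential perceptron of order at most $k$.*

*Proof.* We collect like terms, condensing the argument of [1]. A point touches at most four boxes, and only one if it is off the grid lines. So on squared figures each predicate is a Boolean function $\varphi$ of at most $4k$ boxes, or of at most $k$ if its support is off the lines.

Let $K_\varphi$ be the set of predicates that give $\varphi$. There are countably many such functions and countably many squared figures, so the $K_\varphi$ form a countable measurable partition of $K$. Hence

$$L(f)=\sum_{\varphi\ne0}\Big(\int_{K_\varphi}a(p)\,dp\Big)\varphi(f).$$

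Each coefficient exists, because $L(f)$ exists for an $f$ with $\varphi(f)=1$. This is the required discrete sum.

For the converse, replace "the box $Q$ is filled" by "the centre of $Q$ belongs to $f$", and use counting measure. ∎

In [1] the bound $k$ is asserted without restriction, but in general $4k$ cannot be lowered. Choose $k$ grid vertices, no two on the same box. Call a vertex a corner of $f$ if one or three of its four boxes are filled, which is a local property. The predicate "an odd number of the chosen vertices are corners" has index $k$. It computes the parity of $4k$ boxes, and a discrete perceptron for the parity of $N$ boxes has order at least $N$ [2, §3.1]. Infinite sums do not help: on finitely many figures, a finite partial sum with a slightly raised threshold makes the same decisions.

The conclusion of [1] that finite order carries over in both directions is unaffected.

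## IV. TRANSLATIONS AND OTHER TRANSFORMATIONS

**Theorem.** *Two figures $f,g\subset\mathbb R^n$ are translates if and only if they have the same internal spectrum. Indeed, they are translates as soon as $V_f$ and $V_g$ are positive on the same triples.*

*Proof.* Translates have the same spectrum, since Lebesgue measure is translation invariant. Suppose that $V_f$ and $V_g$ are positive on the same triples.

*Step 1: every triple in either figure fits into the other.* If $C\subset f^\circ$, then all small translates of $C$ lie in $f^\circ$. So $V_f(C)>0$, hence $V_g(C)>0$, and $C$ fits into $g$. The triples that fit into $g$ form the set

$$(g\times g\times g)+\{(t,t,t):t\in\mathbb R^n\},$$

which is closed, being the sum of a compact set and a closed set. It contains $(f^\circ)^3$, so it contains the closure $f^3$. The same holds with $f$ and $g$ exchanged. In particular, if one figure is empty then both are, so assume neither is.

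*Step 2: the figures coincide once their least points do.* Translate each figure so that its least point is $0$. Let $b$ be the greatest point of $f\cup g$, and name the figures so that $b\in f$. Given $x\in f$, Step 1 applied to $(0,x,b)$ gives a $t$ with

$$t,\quad x+t,\quad b+t\ \in\ g.$$

Then $t\ge0$ and $b+t\le b$. So $t=0$, and $x\in g$. Thus $f\subset g$. In particular $b\in g$, so the same argument gives $g\subset f$. ∎

**Translation.** To obtain a perceptron we use the sum of squares of [1]. Let $A$ and $B$ be the open halves of the retina, which shows $f\subset\overline A$ and $g\subset\overline B$. For a triple $C$, put

$$p_t=\lceil C+t\subset A\cap(f\cup g)^\circ\rceil,\qquad q_t=\lceil C+t\subset B\cap(f\cup g)^\circ\rceil.$$

These are predicates of $f\cup g$ of index at most 3, and their integrals over $t$ are $V_f(C)$ and $V_g(C)$. Therefore

$$\big(V_f(C)-V_g(C)\big)^2=\iint\big(p_sp_t-2p_sq_t+q_sq_t\big)\,ds\,dt.$$

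Each product is a predicate of index at most 6. By the theorem,

$$\Psi_{\text{translate}}=\Big\lceil\sum_C\big(V_f(C)-V_g(C)\big)^2\le0\Big\rceil$$

decides whether $f$ and $g$ are translates. It has order 6, with coefficients $1$ and $-2$.

**Reflection and symmetry.** Let $\sigma$ be the reflection in a given line. Since $V_{\sigma g}(C)=V_g(\sigma C)$, replacing $V_g(C)$ by $V_g(\sigma C)$ gives a perceptron of order 6 that decides whether $f$ is a translate of $\sigma g$.

On an undivided retina, comparing $V_f(C)$ with $V_f(\sigma C)$ in the same way decides whether some map $x\mapsto\sigma x+t$ carries a nonempty figure $f$ onto itself. Such a map fixes the centroid of $f$, so it is the reflection in the parallel line through the centroid. Thus symmetry about a line of given direction is also decided in order 6.

**The discrete retina.** For a finite set $f\subset\mathbb Z^n$, let $V_f(C)$ count the translates of $C$ contained in $f$. Step 1 is then immediate, and Step 2 and the sums of squares are unchanged.

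**Finite groups of rotations.** Let $R$ be a group of $m$ rotations about the origin. For configurations $C$ of $m+2$ points put

$$W_f(C)=\sum_{r\in R}V_{rf}(C)=\sum_{r\in R}V_f(rC).$$

*For nonempty figures, $W_f=W_g$ if and only if $g$ is a translate of $rf$ for some $r\in R$.*

*Proof.* Translating $f$, or rotating it by an element of $R$, does not change $W_f$. Conversely, suppose $W_f=W_g$. A finite union of closed sets is closed, so the argument of Step 1 shows that any $m+2$ points in one of the $rf$ fit into one of the $rg$, and vice versa.

Translate each of the $2m$ figures $rf$, $rg$ so that its least point is $0$, and let $b$ be the greatest point of their union. Among those containing $b$, choose one, $h$, that is maximal under inclusion. We may suppose that $h$ comes from $f$. Call those that come from $g$ by the names $g_1,\dots,g_m$.

Suppose that for every $i$ there is a point $x_i\in h\setminus g_i$. Some translate $(0,x_1,\dots,x_m,b)+t$ lies in some $g_j$. As in Step 2, $t=0$, which contradicts $x_j\notin g_j$. Hence $h\subset g_j$ for some $j$, and maximality gives $h=g_j$. ∎

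Expanding the squares as before, we find that

$$\Psi_{R\text{-rotate}}=\Big\lceil\sum_C\big(W_f(C)-W_g(C)\big)^2\le0\Big\rceil$$

has order at most $2(m+2)$, the bound of [1]. The conjecture of [1] about the full rotation group is not addressed here.
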